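# Contextual Bandits with Knapsacks at Every Budget: Minimax Rates and the Limits of Regression Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic contextual bandits with knapsacks (CBwK) whose mean reward and mean cost lie in general classes $\mathcal F$ and $\mathcal G$. Reductions to regression are known to be optimal when the budget $B$ is proportional to the horizon $T$. We determine what happens at smaller budgets. For arbitrary metric entropies of $\mathcal F$ and $\mathcal G$, we find the minimax regret up to logarithmic factors, jointly in the horizon, the budget, the optimal value and the number of arms. We also find the best regret attainable with polynomially many calls to regression oracles, including exact empirical risk minimization for every convex loss. The two rates differ, even with one resource and one non-null arm. For entropy $\epsilon^{-p}$ and a fixed number of arms, regression is optimal at every budget if $p\ge2$, and it loses a polynomial factor at small budgets if $0<p<2$. When $p=1$ and the optimal value is of order $B$, learning becomes possible at $B\approx T^{1/2}$, whereas regression needs $B\approx T^{3/5}$. The minimax rate is attained by a reduction to a form of regression that ignores small relative errors.

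## 1 INTRODUCTION

In CBwK, a learner sees a context, pulls an arm, earns a reward and consumes resources, until time or some resource runs out. Han et al. (2023) and Slivkins et al. (2023) reduced this problem to online regression over the reward and cost classes. For $B=\Omega(T)$, Han et al. proved matching lower bounds. For nonparametric classes they concluded that the reduction is universal: a suitable regression oracle always yields the optimal dependence on $T$.

Budgets are often far smaller than the horizon, as when an advertiser can afford only a tiny share of the impressions on offer. Much less is known in this regime. For entropy $\epsilon^{-p}$ and optimal value $V$, Han et al. obtain regret $\tilde O((1+V/B)T^{\frac{1+p}{2+p}})$ provided $B\gtrsim T^{\frac{3+p}{4+2p}}$, with no matching lower bound. Chzhen et al. (2023) and Guo and Liu (2025) reach budgets of order $\sqrt T$. They assume pointwise confidence intervals of small total width, which an entropy bound does not provide. This leaves the following question.

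*What is the optimal regret of CBwK with general function classes at a given budget, and does regression attain it?*

We answer both parts. A small budget forces the learner to select a few good opportunities out of many. A regression oracle controls only its average error, and this error can be concentrated on the rare opportunities that matter. An optimal learner avoids the problem by discarding many small errors and attending to a few large ones. We prove that convex regression cannot imitate this, however its inputs are chosen.

### 1.1 Our contributions

**Minimax regret at every budget.** We define a rate $\rho_{\rm opt}$ through a fixed-point inequality in the two entropies. The minimax regret is $\tilde\Theta(V\min\{1,\rho_{\rm opt}\})$ (Theorems 3.1–3.3). For entropy $\epsilon^{-p}$, this rate changes form at $p=1$.

**The exact power of regression.** A second rate $\rho_{\rm reg}$ evaluates the entropy at a finer scale. Ordinary regression oracles attain regret $\tilde O(V\rho_{\rm reg})$, and polynomially many oracle calls cannot do better (Theorem 3.4). This rate changes form at $p=2$. The lower bound is unconditional and holds for well-specified models. It allows the learner to reweight, relabel, repeat or fabricate data.

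**Unknown optimal value.** Both rates are attained without knowledge of $V$ and without any requirement on the size of $B$ (Theorem 4.1).

### 1.2 Other related works

**Bandits with knapsacks.** Our primal-dual scheme follows Badanidiyuru et al. (2018), Agrawal and Devanur (2016) and Immorlica et al. (2022). For a finite policy set $\Pi$, Badanidiyuru et al. (2014) and Agrawal et al. (2016) obtain regret $\tilde O((1+V/B)\sqrt{KT\log|\Pi|})$ with $K$ arms and a fixed number of resources. The former also show that learning can fail below $B\approx\sqrt{KT}$, and our hard instances build on their idea of hiding a good context-arm pair. Recent work treats adversarial contexts (Sarkar and Sinha, 2026) and instance-dependent rates (Ben Yahmed, 2026).

**Regression for decision making.** We use inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), rescaled in the manner of Foster and Krishnamurthy (2021). The idea of ignoring small disagreements, so that approximation error is not amplified, is due to Amortila et al. (2024). They use it for offline regression under covariate shift and ask about its computational cost. Our oracle is an online, multiscale version built by defensive forecasting (Vovk et al., 2005).

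**Limits of oracles.** Oracle separations are known for adversarial online learning (Hazan and Koren, 2016) and reinforcement learning (Golowich et al., 2024). Krishnamurthy et al. (2021) bound a family of regression-based bandit policies under misspecification. Rajaraman et al. (2023) bound ridge bandit algorithms that see only the oracle's estimates. Our learner also sees its raw data and may use any policy.

## 2 PRELIMINARIES

**Notations.** The letters $C,c$ denote positive absolute constants, which may change from line to line. We write $a\vee b=\max\{a,b\}$ and $L=\log(2dKT)$. A tilde hides logarithmic factors.

### 2.1 Basic setup

There are $d$ resources, each with budget $B\in[2,T]$. The arms are $1,\dots,K$ and a null arm $0$, which earns and consumes nothing. Contexts $x_t\in\mathcal X$ are i.i.d. from an unknown distribution. Pulling $a_t$ produces $r_t\in[0,1]$ and $c_t\in[0,1]^d$, drawn from a fixed law given $(x_t,a_t)$.

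**Assumption 2.1.** The conditional means of $r_t$ and $c_t$ are $f^*(x_t,a_t)$ and $g^*(x_t,a_t)$ for some $f^*\in\mathcal F$ and $g^*\in\mathcal G$.

Play ends after round $T$, or after the first round in which the total consumption of some resource exceeds $B-1$. Let $\mathrm{Rew}$ be the total reward. Let $\mathrm{OPT}_{\rm DP}$ be its largest expectation over dynamic policies that know the instance. The regret is $\mathrm{Reg}=\mathrm{OPT}_{\rm DP}-\mathbb E\,\mathrm{Rew}$. The static relaxation has value
$$V=T\sup_\pi\big\{\mathbb E f^*(x,a):\ \mathbb E g^*(x,a)\le (B/T)\mathbf 1,\ \ a\sim\pi(x)\big\}.$$

**Lemma 2.1** (Agrawal and Devanur, 2016; Han et al., 2023). $\mathrm{OPT}_{\rm DP}\le V$.

Our upper bounds hold against $V$ and our lower bounds hold against $\mathrm{OPT}_{\rm DP}$.

We view $\mathcal G$ as a scalar class with inputs $(x,a,j)$, where $j\in[d]$. A *profile* is a continuous nonincreasing function $H:(0,\infty)\to[1,\infty)$. A class *has profile* $H$ if, for each $\epsilon$, it has an $\epsilon$-cover in the supremum norm of size at most $e^{H(\epsilon)}$. We write $H_r$ and $H_c$ for the profiles of $\mathcal F$ and $\mathcal G$. Covers on finite samples also suffice (Remark A.1).

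**Definition 2.1.** A *size* is a triple $(T,M,n_0)$ with $0<M\le n_0\le T$. For $n\in[n_0,T]$ put $\ell=M/n$ and $\Gamma=KT/n$. The two *rates* of $H$ at this size are
$$\rho_{\rm opt}=\min\{\rho>0:\ \Gamma\, H(\rho\ell)\le\rho^2M\ \text{ for all }n\in[n_0,T]\},$$
$$\rho_{\rm reg}=\min\{\rho>0:\ \Gamma\, H(\rho\ell/\sqrt\Gamma)\le\rho^2M\ \text{ for all }n\in[n_0,T]\}.$$
For a target reward $W\le T$, let $\rho_{\rm opt}(W)$ be the larger of the rate of $H_r$ at $(T,W,W\vee B)$ and the rate of $H_c$ at $(T,B,W\vee B)$. Define $\rho_{\rm reg}(W)$ in the same way.

Here $M$ is a total reward or cost spread over $n$ pulls, and $\ell$ is its mean per pull. The number of context-arm pairs offered per pull made is $\Gamma$. For either rate, the definition gives the following properties.

- **(P1)** $\rho\ge M^{-1/2}$.
- **(P2)** $\rho(W)$ is nonincreasing in $W$.
- **(P3)** Multiplying $(T,M,n_0)$ by $\phi\le1$, or dividing $H$ by $\phi$, multiplies $\rho$ by at most $\phi^{-1/2}$.

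### 2.2 Online Regression Oracles

Fix a class $\mathcal H$ of $[0,1]$-valued functions and $h^*\in\mathcal H$. In a *run*, an adaptive environment repeatedly either stops or chooses an input $z_t$. The oracle predicts $\hat y_t\in[0,1]$. It then receives a label $y_t\in[0,1]$ with conditional mean $h_t=h^*(z_t)$. Its current predictor may be evaluated at any input. For a size $(T,M,n_0)$ and a tolerance $\theta\ge0$, define
$$\mathrm{Err}_\theta=\mathbb E\sum_t\frac{\big(|\hat y_t-h_t|-\theta\,(h_t+M/T)\big)_+^2}{1+(\hat y_t+h_t)\,n_0/M}.$$

**Definition 2.2.** Let $\alpha\le1$. An oracle is *$\alpha$-accurate* at $(T,M,n_0)$ if $\mathrm{Err}_\alpha\le\alpha^2M^2/(KT)$ for every $h^*\in\mathcal H$ and every run of at most $T$ steps with $\mathbb E\sum_t y_t\le M$. It is *strictly $\alpha$-accurate* if $\mathrm{Err}_0$ obeys the same bound. For $\alpha>1$ both conditions are void.

Strict accuracy is the ordinary regression guarantee, and it implies accuracy. For example, an oracle with cumulative squared error $\mathrm{Reg}_{\rm sq}$ is strictly accurate with $\alpha=\sqrt{KT\,\mathrm{Reg}_{\rm sq}}/M$. With $\epsilon=\rho\ell/\sqrt\Gamma$, the inequality defining $\rho_{\rm reg}$ reads $H(\epsilon)\le n\epsilon^2/\ell$. This is the classical entropy balance for regression from $n$ labels of variance $\ell$ (Yang and Barron, 1999).

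Our lower bound also permits a *convex ERM oracle*. Given finitely many inputs $z_i$ and arbitrary convex functions $\mathcal L_i$, it returns a function $h\in\mathcal H$ that exactly minimizes $\sum_i\mathcal L_i(h(z_i))$.

### 2.3 Multiplicative Weights

Treat time as resource $0$, with $c_{t,0}=B/T$. Let $q_t$ be the distribution on $\{0,\dots,d\}$ with $q_{t,j}\propto\exp(\alpha\sum_{s<t}c_{s,j})$, where $\alpha\le1$.

**Lemma 2.2.** For any $\tau$, the quantity $\bar C=\max_j\sum_{t\le\tau}c_{t,j}$ satisfies
$$(1-\alpha)\bar C-\log(d+1)/\alpha\ \le\ \sum_{t\le\tau}\langle q_t,c_t\rangle\ \le\ \bar C.$$

*Proof.* Let $\Phi_t=\alpha^{-1}\log\big(\frac1{d+1}\sum_j e^{\alpha\sum_{s\le t}c_{s,j}}\big)$. Its increment lies between $\langle q_t,c_t\rangle$ and $(1+\alpha)\langle q_t,c_t\rangle$, by Jensen's inequality and $e^{\alpha c}\le1+(\alpha+\alpha^2)c$. Also $\bar C-\log(d+1)/\alpha\le\Phi_\tau\le\bar C$. ∎

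## 3 ALGORITHM AND THEORETICAL GUARANTEES

In this section the learner is given a target reward $W$. Section 4 shows how to find one.

### 3.1 The TolerantCBwK Algorithm

**Algorithm 1 (TolerantCBwK).** The inputs are $T,B,W,\alpha$, a reward oracle and a cost oracle. Set $Z=W/B$, $u=\min\{1,Z\}$ and $\gamma=2KT/(\alpha W)$. In each round $t\le T$:

1. Observe $x_t$. Obtain reward predictions $\hat f_a$ and cost predictions $\hat g_{a,j}$, taking both to be zero for the null arm.
2. Set $\hat G_a=Z\sum_{j\ge1}q_{t,j}\hat g_{a,j}$ and $\hat s_a=\hat f_a-\hat G_a$. Let $\hat a$ maximize $\hat s_a$. Put $\Delta_a=\hat s_{\hat a}-\hat s_a$ and $\kappa=1+\hat s_{\hat a}/u$.
3. Draw $a_t\sim\pi_t$, where $\pi_t(a)=1/(2K+\gamma\Delta_a/\kappa)$ for $a\ne\hat a$, and $\hat a$ receives the remaining probability.
4. Draw $j_t\sim q_t$ independently. If $a_t\neq0$, give $((x_t,a_t),r_t)$ to the reward oracle. If also $j_t\ne0$, give $((x_t,a_t,j_t),c_{t,j_t})$ to the cost oracle.
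5. Stop if the total reward exceeds $W-1$ or the consumption of some resource $j\ge1$ exceeds $B-1$.

The factor $\kappa$ increases exploration when the predicted score is large, since the oracles are allowed larger errors there.

**Theorem 3.1.** Let $2\le W\le T$ and $\log(d+1)/\min\{W,B\}\le\alpha^2\le1$. Suppose the reward oracle is $\alpha$-accurate at $(T,W,W\vee B)$ and the cost oracle is $\alpha$-accurate at $(T,B,W\vee B)$. Then, for an absolute constant $C_1\ge1$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Rew}\ge\min\{V,W\}-C_1\alpha W.$$

The next result supplies the oracles.

**Theorem 3.2.** Every class with profile $H$ has an online oracle that is both $CL\rho_{\rm opt}$-accurate and strictly $CL\rho_{\rm reg}$-accurate at every size with horizon at most $T$.

If $V\le W\le CV$, these theorems and (P2) give regret $\tilde O(V\rho_{\rm opt}(V))$. Oracles that offer only the ordinary guarantee give $\tilde O(V\rho_{\rm reg}(V))$.

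### 3.2 Lower Bound Results

Both lower bounds hold for arbitrary profiles $H_r,H_c$, any $K\ge1$, one resource and an integer budget.

**Theorem 3.3.** Let $C\le W,B\le T/C$. There are classes $\mathcal F,\mathcal G$ with profiles $CLH_r$ and $CLH_c$ such that every algorithm, on some instance with $W\le V\le3W$, has
$$\mathrm{Reg}\ge cW\min\{1,\rho_{\rm opt}(W)\}.$$

By (P3), the factor $CL$ in the profiles changes the upper bound by only $O(\sqrt L)$. Hence $\rho_{\rm opt}$ is the minimax rate.

A *$Q$-call algorithm* knows the numerical parameters, the profiles and the context distribution. It observes its own rewards and costs and has unlimited computing power. It accesses $\mathcal F$ and $\mathcal G$ through convex ERM oracles and any number of copies of online oracles, on data of its choice. The number of ERM calls plus the number of examples fed to online oracles is at most $Q$.

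**Theorem 3.4.** Let $\Lambda=C\log^2(2KTQ)$ and $\Lambda\le W,B\le T/C$. For every $Q$-call algorithm there exist

- classes $\mathcal F,\mathcal G$ with profiles $\Lambda H_r$ and $\Lambda H_c$,
- exact convex ERM oracles for both classes,
- online oracles that are strictly $\Lambda\rho_{\rm reg}$-accurate at every size, for the rates of $H_r$ and $H_c$ respectively, and
- an instance satisfying Assumption 2.1 with $W\le V\le 3W$,

on which
$$\mathrm{Reg}\ge cW\min\{1,\rho_{\rm reg}(W)\}.$$

In the proof, the true function has rare tall spikes on a low random background. The class also contains explicit decoys that have almost no spikes. A convex loss never increases when a rare spike is replaced by a small shift of equal mean, and the decoys can reproduce every shift that the learner's data could suggest. The oracles therefore keep returning decoys.

### 3.3 Applications

**Nonparametric classes.** For $H(\epsilon)=1\vee\epsilon^{-p}$, the rates have the following closed forms whenever they are at most one:
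$$\rho_{\rm opt}^{2+p}=\frac{KT\max\{n_0^{p-1},T^{p-1}\}}{M^{1+p}},\qquad 
\rho_{\rm reg}^{2+p}=\frac{(KT)^{1+p/2}\max\{n_0^{p/2-1},T^{p/2-1}\}}{M^{1+p}}.$$
Here $n_0=V\vee B$, with $M=V$ for the reward class and $M=B$ for the cost class. For small $p$, the hardest instances concentrate their value in few pulls. For large $p$, they spread it over the whole horizon. When $K=1$ and $0<p<2$,
$$\rho_{\rm reg}/\rho_{\rm opt}=(T/n_0)^{\min\{p,\,2-p\}/(4+2p)},$$
and the ratio equals one for $p\ge2$. It is bounded when $B=\Omega(T)$, in agreement with Han et al. (2023).

**Table 1.** Results for fixed $K$ and $d$, a common exponent $p$, and $V\asymp B$, up to logarithmic factors. Regrets are capped at $B$. A threshold is the budget above which regret $o(V)$ is guaranteed. The regret bound of Han et al. is $T^{\frac{1+p}{2+p}}$ in every row.

| Exponent | Minimax regret | Best regret by regression | Minimax threshold | Regression threshold | Threshold of Han et al. |
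|---|---|---|---|---|---|
| $0<p\le1$ | $(TB^p)^{\frac1{2+p}}$ | $T^{\frac12}B^{\frac p{4+2p}}$ | $T^{\frac12}$ | $T^{\frac{2+p}{4+p}}$ | $T^{\frac{3+p}{4+2p}}$ |
| $1\le p\le2$ | $(T^pB)^{\frac1{2+p}}$ | $T^{\frac12}B^{\frac p{4+2p}}$ | $T^{\frac p{1+p}}$ | $T^{\frac{2+p}{4+p}}$ | $T^{\frac{1+p}{2+p}}$ |
| $p\ge2$ | $(T^pB)^{\frac1{2+p}}$ | $(T^pB)^{\frac1{2+p}}$ | $T^{\frac p{1+p}}$ | $T^{\frac p{1+p}}$ | $T^{\frac{1+p}{2+p}}$ |

**Classes of different complexity.** Let $\mathcal F$ and $\mathcal G$ have exponents $p_1$ and $p_2$, let $K$ be fixed, and let $V\asymp T$. The minimax regret, capped at $T$, is
$$\tilde\Theta\Big(T^{\frac{1+p_1}{2+p_1}}+(T^2/B)^{\frac{1+p_2}{2+p_2}}\Big).$$
At small budgets the cost class can therefore dominate even when it is the simpler class. The threshold is $T^{p_2/(1+p_2)}$, which lies below $\sqrt T$ when $p_2<1$.

## 4 ALGORITHM WITH UNKNOWN OPTIMAL VALUE

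Han et al. (2023) estimate $V$ by uniform exploration, which is the source of their budget requirement. We instead test decreasing guesses with scaled-down copies of Algorithm 1. By (P2), guesses above $V$ are no more expensive to test than $V$ itself.

**Algorithm 2 (TwoStage-TolerantCBwK).** The inputs are a rate $\rho\in\{\rho_{\rm opt},\rho_{\rm reg}\}$ and a factor $A\ge L$. Let $k=\lceil256L\rceil$. For $W=T,T/2,T/4,\dots$:

1. Set $\phi=\lceil(16C_1A\rho(W))^2T\rceil/T$. Reserve a fraction $k\phi$ of the horizon and of each budget. If the total reserved would exceed $1/2$, play the null arm until the end.
2. Run $k$ fresh copies of Algorithm 1 with inputs $(\phi T,\phi B,\phi W,A\rho(W)/\sqrt\phi)$.
3. If at least $3k/16$ copies earn at least $\phi W/4$, accept $W$ and leave the loop.

After acceptance, let $\psi\ge1/2$ be the unreserved fraction. Run Algorithm 1 with inputs $(\psi T,\psi B,\psi W,\sqrt2A\rho(W))$.

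**Theorem 4.1.** Suppose both oracles are $A\rho$-accurate at every size with horizon at most $T$. Then for every $B\in[2,T]$ and every instance with $V>0$, Algorithm 2 satisfies
$$\mathrm{Reg}\le V-\mathbb E\,\mathrm{Rew}\le CAL\,V\rho(V).$$
In particular, the oracles of Theorem 3.2 give $\mathrm{Reg}\le CL^2V\rho_{\rm opt}(V)$.

## 5 CONCLUSION

We have determined the minimax regret of CBwK and the best regret available through regression, as functions of the budget and the two entropies. For nonparametric classes with a fixed number of arms, regression remains optimal at all budgets exactly when $p\ge2$.

These rates are worst cases over classes with a given entropy, so a particular class may be easier. The oracle of Theorem 3.2 enumerates covers, and Theorem 3.4 rules out a general efficient construction from convex regression. The hard class in that theorem is not convex, and we have not investigated which structured classes admit efficient tolerant oracles. Our upper bounds use online oracles, and we make no claim that ERM alone attains $\rho_{\rm reg}$.

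## References

- Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Agrawal, S. and Devanur, N. (2016). Linear contextual bandits with knapsacks. *NeurIPS*.
- Agrawal, S., Devanur, N. and Li, L. (2016). An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. *COLT*.
- Amortila, P., Cao, T. and Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.
- Badanidiyuru, A., Kleinberg, R. and Slivkins, A. (2018). Bandits with knapsacks. *JACM*.
- Badanidiyuru, A., Langford, J. and Slivkins, A. (2014). Resourceful contextual bandits. *COLT*.
- Ben Yahmed, A. (2026). Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010.
- Chzhen, E., Giraud, C., Li, Z. and Stoltz, G. (2023). Small total-cost constraints in contextual bandits with knapsacks, with application to fairness. *NeurIPS*.
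- Foster, D. and Krishnamurthy, A. (2021). Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. *NeurIPS*.
- Foster, D. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- Golowich, N., Moitra, A. and Rohatgi, D. (2024). Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. *FOCS*.
- Guo, H. and Liu, X. (2025). On stochastic contextual bandits with knapsacks in small budget regime. *ICLR*.
- Han, Y., Zeng, J., Wang, Y., Xiang, Y. and Zhang, J. (2023). Optimal contextual bandits with knapsacks under realizability via regression oracles. *AISTATS*.
- Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. *STOC*.
- Immorlica, N., Sankararaman, K., Schapire, R. and Slivkins, A. (2022). Adversarial bandits with knapsacks. *JACM*.
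- Krishnamurthy, S., Hadad, V. and Athey, S. (2021). Adapting to misspecification in contextual bandits with offline regression oracles. arXiv:2102.13240.
- Rajaraman, N., Han, Y., Jiao, J. and Ramchandran, K. (2023). Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.
- Sarkar, D. and Sinha, A. (2026). A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019.
- Slivkins, A., Sankararaman, K. and Foster, D. (2023). Contextual bandits with packing and covering constraints: a modular Lagrangian approach via regression. *COLT*. Extended version with X. Zhou, arXiv:2211.07484.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*.

## A PROOF OF RESULTS IN SECTION 3

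### A.1 Proof of Theorem 3.1

Fix a round and write $\pi=\pi_t$. Define
$$f_a=f^*(x_t,a),\qquad G_a=Z\sum_{j\ge1}q_{t,j}g_j^*(x_t,a),\qquad s_a=f_a-G_a,\qquad m_a=f_a+\hat f_a+G_a+\hat G_a.$$
Since $W/u=W\vee B\le T$, we have $K/(\gamma u)\le\alpha/2\le1/2$.

**Lemma A.1.** Suppose $|f_a-\hat f_a|+|G_a-\hat G_a|\le\theta_a+e_a$ for all $a$, where $\theta_a,e_a\ge0$. Let $\Psi_a=e_a^2/(1+m_a/u)$. Then every arm $a$ satisfies
$$s_a-\mathbb E_\pi s\le C\Big[\frac K\gamma\Big(1+\frac{\mathbb E_\pi(f+G)}u\Big)+\theta_a+\mathbb E_\pi\theta+\gamma\,\mathbb E_\pi\Psi\Big].$$

*Proof.* Let $\hat s=\hat s_{\hat a}$ and $D=s_a-\hat s$. The null arm gives $\hat s\ge0$. We have
$$s_a-\mathbb E_\pi s\le D+\mathbb E_\pi\Delta+\mathbb E_\pi(\theta+e),\qquad \mathbb E_\pi\Delta\le K\kappa/\gamma. \tag{1}$$
We first claim that
$$D\le2\theta_a+2K\kappa/\gamma+48\gamma\,\pi(a)\Psi_a. \tag{2}$$

Assume $D>2\theta_a+2K\kappa/\gamma$, and let $S=D+\Delta_a=s_a-\hat s_a$. Then $e_a\ge S/2$. Since $\pi(\hat a)\ge1/2$, every arm satisfies $1/\pi(a)\le2K+\gamma\Delta_a/\kappa$, and here this is at most $\gamma S/\kappa$.

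Because $s_a>0$, we have $G_a\le\min\{1,Z\}=u$, and so $f_a\le\hat s+D+u$. Also $\hat f_a\le\min\{1,\hat s+Z\}\le\hat s+u$, and so $\hat G_a\le u+\Delta_a$. Thus $u+m_a\le5u\kappa+S$, which gives
$$\Psi_a\ge\frac{uS^2}{4(5u\kappa+S)},\qquad\gamma\pi(a)\Psi_a\ge\frac{\min\{S,u\kappa\}}{24}.$$
This proves (2) if $D\le u\kappa$. Otherwise $u<D\le1$, so $u=Z$ and $\Delta_a\le\hat s+Z=u\kappa$. Then $1/\pi(a)\le2K+\gamma u\le2\gamma u$. As $S>u\kappa$, we get $\gamma\pi(a)\Psi_a\ge S/48$, and (2) follows.

For every arm, the AM–GM inequality gives
$$e\le\frac{1+m/u}{4\gamma}+\gamma\Psi. \tag{3}$$
Moreover $\kappa\le1+\hat f_{\hat a}/u\le1+2\mathbb E_\pi m/u$. So (1)–(3) give the lemma with $\mathbb E_\pi m$ in place of $\mathbb E_\pi(f+G)$.

Finally, $m\le2(f+G)+\theta+e$. By (3) and $\gamma u\ge2$, this implies $m\le C(f+G+\theta+1/\gamma+\gamma\Psi)$. Substitute this bound and use $K/(\gamma u)\le1/2$. ∎

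*Proof of Theorem 3.1.* Let $\tau$ be the last round. The stopping rule and Lemma 2.2 give
$$\sum_{t\le\tau}r_t\le W,\qquad\sum_{t\le\tau}\langle q_t,c_t\rangle\le B. \tag{4}$$
Hence both oracles are used on runs covered by Definition 2.2.

Let $e^r_a$ and $e^c_{a,j}$ be the positive parts appearing in $\mathrm{Err}_\alpha$ for the two oracles, at the inputs $(x_t,a)$ and $(x_t,a,j)$. Lemma A.1 applies with
$$\theta_a=\alpha(f_a+G_a+2W/T),\qquad e_a=e_a^r+Z\sum_{j\ge1}q_{t,j}e^c_{a,j}.$$
By Cauchy–Schwarz,
$$\Psi_a\le\frac{2(e_a^r)^2}{1+(f_a+\hat f_a)/u}+2Z^2\sum_{j\ge1}\frac{q_{t,j}(e^c_{a,j})^2}{1+Z(g_j^*(x_t,a)+\hat g_{a,j})/u}.$$
Since $u=W/(W\vee B)$ and $u/Z=B/(W\vee B)$, these denominators are those of $\mathrm{Err}_\alpha$. Accuracy therefore yields $\mathbb E\sum_{t\le\tau}\mathbb E_{\pi_t}\Psi\le4\alpha^2W^2/(KT)$.

Fix $0\le V'<\min\{V,W\}$; the case $V=0$ is trivial. By mixing with the null arm, choose a feasible static policy $\pi^*$ with mean reward $V'/T$. Let $R_t\ge0$ be the right side of Lemma A.1, averaged over $a\sim\pi^*(x_t)$. By (4) and feasibility, the expected total of $f+G$ is at most $2W$ under both $\pi_t$ and $\pi^*$. The choice of $\gamma$ then gives $\mathbb E\sum_{t\le\tau}R_t\le C\alpha W$.

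Let $\mathbb E_{t-1}$ denote conditioning on the rounds before $t$. The conditional mean score of $\pi^*$ is at least $V'/T-(1-q_{t,0})W/T$. Put $Y_t=Z\langle q_t,c_t\rangle-r_t$, and note that $Zc_{t,0}=W/T$. Lemma A.1 gives
$$\mathbb E_{t-1}Y_t\le(W-V')/T+\mathbb E_{t-1}R_t .$$
By (4), the martingale $N=\sum_{t\le\tau}(Y_t-\mathbb E_{t-1}Y_t)$ satisfies $\mathbb EN^2\le Z^2B+W\le3\alpha^2W^2$. Summing over rounds,
$$\mathrm{Rew}\ge Z\sum_{t\le\tau}\langle q_t,c_t\rangle-(W-V')-\sum_{t\le\tau}\mathbb E_{t-1}R_t-|N|.$$

If play ends because of time or a resource, then $\bar C\ge B-1$, and Lemma 2.2 bounds the first term below by $W-C\alpha W$. Otherwise $\mathrm{Rew}>W-1\ge V'-C\alpha W$. In both cases
$$\mathrm{Rew}\ge V'-C\alpha W-\sum_{t\le\tau}\mathbb E_{t-1}R_t-|N|.$$
Take expectations and let $V'\uparrow\min\{V,W\}$. ∎

### A.2 Proof of Theorem 3.2

**The forecaster.** For each scale $\epsilon\in\{1,\frac12,\dots,2^{-\lceil\log_2T\rceil}\}$, take an $\epsilon$-cover with values in $[0,1]$. Create one bettor $i=(\epsilon,\tilde h)$ for each cover element. Divide a total wealth of one equally among the scales, and then equally within each scale.

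For an input $z$ and a candidate prediction $v\in[0,1]$, define
$$\delta_i(v)=\mathrm{sgn}(\tilde h(z)-v)\,(|\tilde h(z)-v|-\epsilon)_+,\qquad b_i(v)=\frac{\delta_i(v)}{6(v+|\delta_i(v)|+\epsilon)}.$$
With current wealths $w_i$, the function $\sum_iw_ib_i(v)$ is continuous, nonnegative at $0$ and nonpositive at $1$. Predict its smallest zero $\hat y$. On receiving $y$, multiply each $w_i$ by $1+b_i(\hat y)(y-\hat y)$. The total wealth remains one.

**A bound at every scale.** Write $D_t=h_t-\hat y_t$ and $m_t=h_t+\hat y_t\ge|D_t|$. Consider a bettor whose $\tilde h$ is within $\epsilon$ of $h^*$. Its $\delta$ satisfies $\delta D\ge0$ and $(|D|-2\epsilon)_+\le|\delta|\le|D|$.

We have $\mathbb E(y-\hat y)^2\le2\hat y+|D|$ and $|b|(2\hat y+|D|)\le|D|/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the bettor's log-wealth has drift at least $|b||D|/2\ge0$. When $|D|>4\epsilon$, this drift is at least $D^2/(72m)$.

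No bettor's wealth exceeds one. Rounding $\epsilon$ up to a dyadic scale, we obtain for every $\epsilon\in[1/T,1]$
$$\mathbb E\sum_t\frac{D_t^2}{m_t}\mathbf 1\{|D_t|>8\epsilon\}\le CL\,H(\epsilon). \tag{5}$$

**Levels.** Fix a size $(T,M,n_0)$; the same argument covers shorter horizons. Let $\rho$ be the relevant rate. We may assume $CL\rho\le1$, so that $M\ge1$ by (P1). Put $\sigma=M/T$ and $u=M/n_0$.

The *levels* are the numbers $2^i\sigma\in[\sigma,u]$, and there are at most $CL$ of them. Assign step $t$ to the largest level $\ell\le m_t\vee\sigma$. Then $\min\{m_t,u\}\le2\ell$, so this step contributes at most $2\ell D_t^2/m_t$ to $\mathrm{Err}_\theta$.

Let $\epsilon_\ell=\rho\ell$ for $\rho_{\rm opt}$, and $\epsilon_\ell=\rho\ell/\sqrt\Gamma$ for $\rho_{\rm reg}$, where $\Gamma=KT\ell/M$. Definition 2.1 gives $\epsilon_\ell\ge\ell/\sqrt M\ge1/T$ and $\ell H(\epsilon_\ell)\le\rho^2M^2/(KT)$. By (5), the steps with $|D_t|>8\epsilon_\ell$ contribute at most $CL^2\rho^2M^2/(KT)$ in total.

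**Accuracy.** Let $24\rho_{\rm opt}\le\alpha\le1$. A step that contributes to $\mathrm{Err}_\alpha$ has $|D_t|>\alpha(h_t+\sigma)$. Its level then satisfies
$$\ell\le2h_t+|D_t|+\sigma<3|D_t|/\alpha,$$
so $|D_t|>8\epsilon_\ell$. The previous bound thus covers all of $\mathrm{Err}_\alpha$, and $\alpha=CL\rho_{\rm opt}$ suffices.

**Strict accuracy.** It remains to count the steps of level $\ell$ with $|D_t|\le8\epsilon_\ell\le\ell/2$. If $\ell>\sigma$, such a step has $m_t\ge\ell$, and hence $h_t\ge\ell/4$. Since $\mathbb E\sum_th_t\le M$, their expected number is at most $4M/\ell$. The same bound holds for $\ell=\sigma$, because $T=M/\sigma$. Each level therefore adds at most
$$256\epsilon_\ell^2M/\ell=256\rho_{\rm reg}^2M^2/(KT)$$
to $\mathrm{Err}_0$. ∎

**Remark A.1.** Suppose only that on any $T$ contexts, the class has an $\epsilon$-cover in the maximum norm consisting of at most $e^{H(\epsilon)}$ of its members. Restart the forecaster after rounds $1,2,4,\dots$, with covers computed on all earlier contexts. Use $3\epsilon$ in place of $\epsilon$ in $\delta_i$ and $b_i$.

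Fix an epoch, and let $\tilde h$ be the cover element matching $h^*$ on the old contexts. Suppose it errs by more than $3\epsilon$ on $k$ new contexts. Then some element of a cover of the pooled sample differs from $h^*$ by more than $2\epsilon$ on at least $k$ new contexts and on no old one. By exchangeability, this has probability at most $e^{H(\epsilon)}2^{-k}$.

So there are $O(H(\epsilon))$ exceptional steps per epoch in expectation, each costing $O(1)$ in the proof of (5). Along runs of Algorithm 1, (5) then holds with $24\epsilon$ in place of $8\epsilon$ and one more factor $L$. The regret bounds follow with a logarithmic loss.

### A.3 The Hard Instances

**Parameters.** Let $\rho^*$ be $\rho_{\rm opt}(W)$ or $\rho_{\rm reg}(W)$. Let $(M,H)$ be whichever of $(W,H_r)$ and $(B,H_c)$ attains it, and put $n_0=W\vee B$. The inequality of Definition 2.1 fails for $\rho_1=\frac14\min\{1,\rho^*\}$ at some $n_1\in[n_0,T]$.

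Since $n_0\le T/C$, there is an integer $n\in[4n_0,2^{-12}T]$ within a factor $2^{13}$ of $n_1$. Set $\rho=2^{-13}\rho_1$. Passing from $(n_1,\rho_1)$ to $(n,\rho)$ increases neither $\rho^2M/\Gamma$ nor the argument of $H$, so the inequality still fails. Define
$$\ell=\frac Mn,\qquad\mu=\frac n{KT},\qquad\zeta=\rho\ell,\qquad\varepsilon_0=\zeta\sqrt\mu,\qquad I=\mu\rho^2M=\frac{n\varepsilon_0^2}\ell .$$
Then $\ell\le\frac14$, $\mu\le2^{-12}$ and $cM^{-1/2}\le\rho\le\frac14$. Moreover,
$$I\le H(\zeta)\ \text{ for }\rho_{\rm opt},\qquad I\le H(\varepsilon_0)\ \text{ for }\rho_{\rm reg}. \tag{6}$$

**Instances.** Contexts are uniform on a finite set $\mathcal X$, and $\mathcal Z=\mathcal X\times[K]$. An instance is specified by a function $\xi:\mathcal Z\to[-\zeta,\zeta]$. Call $z$ a *spike* if $\xi(z)=\zeta$.

- In the *reward case*, pulling $z$ earns a Bernoulli$(\ell+\xi(z))$ reward and costs $(B-1)/(n-1)$. The budget runs out at exactly the $n$-th pull.
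- In the *cost case*, pulling $z$ earns $W/n$ and has a Bernoulli$(\ell-\xi(z))$ cost.

The class of the deterministic quantity is a singleton. We identify the other class with a set of functions $\xi$, and we call the Bernoulli outcome the *label*.

Let $N$ be the number of non-null pulls and $X$ the sum of $\xi$ over them. Let $U=\ell N$ in the reward case, and let $U$ be the total cost in the cost case. Then $U\le M$, with equality exactly when the budget runs out. By optional stopping, every policy satisfies
$$\mathbb E\,\mathrm{Rew}=\frac WM(\mathbb EU+\mathbb EX),\qquad\mathbb EN\le2n. \tag{7}$$

Call $\xi$ *good* if at least a fraction $n/(4T)$ of the contexts have a spike, and at least a quarter have an arm with $\xi\ge0$.

**Lemma A.2.** If $\xi$ is good, then $W\le V\le3W$. Moreover, every policy with $\mathbb EX\le\zeta n/32$ has regret at least $\rho W/32$.

*Proof.* Making $n$ pulls with $\xi\ge0$, in expectation, is feasible in the relaxation. So $V\ge W$. A feasible solution makes at most $2n$ pulls, each with mean reward at most $5W/(4n)$. So $V\le3W$.

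Consider the following policy. In each of the first $\lfloor T/2\rfloor$ rounds, it pulls a spike with overall probability exactly $n/(4T)$ and otherwise plays the null arm. Afterwards it pulls an arm with $\xi\ge0$ whenever there is one.

By Markov's inequality, the budget runs out in the first phase with probability at most $1/8$. The expected number of spike pulls is therefore at least $n/10$. By a Chernoff bound and $T\ge2^{12}n$, the budget runs out by time $T$ with probability at least $1-e^{-M}$. Since $\zeta n=\rho M$ and $M\ge C$, (7) gives
$$\mathrm{OPT}_{\rm DP}\ge W(1-e^{-M}+\rho/10)\ge W(1+\rho/16).$$
By (7) again, the policy in the statement earns at most $W(1+\rho/32)$. ∎

### A.4 Proof of Theorem 3.3

Let $k=C_2(1+I)$ for a large constant $C_2$, and take $|\mathcal X|=\lceil kT/n\rceil$. The class consists of all $\xi\in\{0,\zeta\}^{\mathcal Z}$ with at most $8k$ spikes. One function covers it at scales $\epsilon\ge\zeta$. Its log-cardinality is at most $CLk\le CLH(\zeta)$ by (6). Hence it has profile $CLH$.

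Make each $z$ a spike independently with probability $\mu$. The expected number of spikes lies in $[k,2k]$, and each context has a spike with probability at least $n/(2T)$. By the Markov and Chernoff inequalities, with probability at least $1/2$ the function $\xi$ is good and belongs to the class. Since $X\ge0$, by Lemma A.2 it suffices to bound the expected number of spike pulls under this prior by $n/64$.

The posterior is a product measure. Let $w_t(z)$ be the posterior probability that $z$ is a spike. It is a martingale that changes only when $z$ is pulled. Define
$$\varphi(w)=w/\mu-1-\log(w/\mu)\ge0.$$
A pull of $z$ increases $\varphi(w_t(z))$, in expectation, by the KL divergence of the predictive law of the label from its law at a spike. Both means lie in $[\frac34\ell,\frac54\ell]$ and differ by at most $\zeta$. The divergence is thus at most $3\zeta^2/\ell$, and
$$\sum_z\mathbb E\varphi(w_T(z))\le6n\zeta^2/\ell=6I/\mu .$$

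Call $z$ *discovered* once $w_t(z)\ge\theta:=2^{-9}$. Since $\theta\ge8\mu$, we have $\varphi(\theta)\ge\theta/(2\mu)$. By Doob's inequality, the expected number of discovered pairs is at most $12I/\theta$. After discovery, the context of a pair returns at most $T/|\mathcal X|\le n/k$ times in expectation.

A pull of an undiscovered pair hits a spike with conditional probability at most $\theta$. The expected number of spike pulls is therefore at most
$$2\theta n+\frac{12In}{\theta k}\le\frac n{64}. \qquad ∎$$

### A.5 Proof of Theorem 3.4

**Step 1: the class.** Take $|\mathcal X|=T^4$ and $\lambda=\log(QT^2)$. Draw the values $\xi(z)$ independently from the law $P_0$ given by
$$P_0(\zeta)=\mu,\qquad P_0(\pm\varepsilon_0)=\tfrac12(1-\mu\mp\sqrt\mu).$$
This law has mean zero and second moment at most $2\varepsilon_0^2$. By a Chernoff bound, $\xi$ is good with probability at least $1-T^{-2}$.

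Identify $\mathcal Z$ with an initial segment of $\{0,1\}^r$, where $r=\lceil\log_2|\mathcal Z|\rceil$. The Walsh functions are $\chi_v(z)=(-1)^{\langle v,z\rangle}$. Let $J=\lceil200(I+\lambda)\rceil$ and $k=\lceil80\lambda\rceil$. A *decoy* is any function obtained as follows:

1. Split $\mathcal Z$ into at most $J$ intervals.
2. On each interval, use some function $\pm\varepsilon_0\chi_v$.
3. Raise at most $k$ values to $\zeta$.

Let $\Xi_0$ be the set of decoys. The class is $\Xi=\Xi_0\cup\{\xi\}$.

We have $\log|\Xi|\le CL(I+\lambda)$. Let $\Xi_1$ be the set of $\{0,\zeta\}$-valued functions with at most $k$ spikes. Then $\Xi_1\cup\{\xi\}$ is an $\varepsilon_0$-cover of $\Xi$, of log-cardinality at most $CL\lambda$. By (6) and $H\ge1$, the class has profile $\Lambda H$.

The ERM oracle returns a minimizer over $\Xi_0$, chosen by a fixed rule, unless $\xi$ is strictly better. In that case it returns $\xi$, and we call the query *revealing*.

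Call a product law $P=\bigotimes_zP_z$ *mild* if $P_z(v)=(1+\vartheta_zv)P_0(v)$, where
$$|\vartheta_z|\le1/\ell,\qquad\varepsilon_0^2\sum_z\vartheta_z^2\le6I .$$

**Step 2: convex ERM reveals nothing.**

**Lemma A.3.** Let $P$ be mild, and let $\mathcal L(\xi')=\sum_z\mathcal L_z(\xi'(z))$ with every $\mathcal L_z$ convex. Then
$$P\big(\mathcal L(\xi)<\min_{\Xi_0}\mathcal L\big)\le e^{-\lambda}.$$

*Proof.* Suppose not, and let $P'$ be $P$ conditioned on this event. Then $\sum_z\mathbb E_{P'_z}\mathcal L_z<\min_{\Xi_0}\mathcal L$. We will construct a random decoy whose expected loss is at most the left side, which is a contradiction.

Let $D_z=\sum_v\big(\sqrt{P'_z(v)}-\sqrt{P_z(v)}\big)^2$. Since $P$ is a product,
$$\sum_zD_z\le\sum_z\mathrm{KL}(P'_z\|P_z)\le\mathrm{KL}(P'\|P)\le\lambda .$$
Call $z$ *light* if $P'_z(\zeta)\le6\mu$ and $D_z\le1/80$, and *heavy* otherwise. For each $z$ we specify a target law by a spike probability $\nu_z$ and the mean sign $\beta_z$ given no spike.

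*Light points.* Take $\nu_z=0$ and $\beta_z=\mathbb E_{P'_z}v/\varepsilon_0$. The second moments of $P'_z$ and $P_z$ are at most $7\varepsilon_0^2$ and $3\varepsilon_0^2$. By Cauchy–Schwarz, their means differ by at most $\varepsilon_0\sqrt{20D_z}$. The mean of $P_z$ has absolute value at most $2\varepsilon_0^2|\vartheta_z|$. Hence
$$|\beta_z|\le2\varepsilon_0|\vartheta_z|+\sqrt{20D_z}\le1 .$$
The target law is supported on $\pm\varepsilon_0$ and has the same mean as $P'_z$. By convexity, the affine function that agrees with $\mathcal L_z$ at $\pm\varepsilon_0$ lies below $\mathcal L_z$ at $\zeta$. So the target law has expected loss at most that of $P'_z$.

*Heavy points.* Take the target law to be $P'_z$ itself, with $\beta_z=0$ if $\nu_z=1$. We claim that $\nu_z\le80D_z$ and $\beta_z^2\le80D_z$. This is immediate if $D_z>1/80$.

Otherwise $\nu_z>6\mu\ge4P_z(\zeta)$, which implies $D_z\ge\nu_z/4\ge\mu$ and $\nu_z\le1/20$. We also have $|P_z(\varepsilon_0)-P_z(-\varepsilon_0)|\le\frac54\sqrt\mu$ and $\|P'_z-P_z\|_1\le2\sqrt{D_z}$. Hence $|\beta_z|\le4\sqrt{D_z}$, which proves the claim.

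Summing over all points gives
$$\sum_z\nu_z\le80\lambda,\qquad\|\beta\|_2^2\le48I+80\lambda .$$

*The random decoy.* The polytope $\{\nu\in[0,1]^{\mathcal Z}:\sum_z\nu_z\le k\}$ has integral vertices. So there is a random set $S$ of size at most $k$ with $\Pr(z\in S)=\nu_z$.

Split $\mathcal Z$ greedily into maximal intervals on which $\sum\beta_z^2\le1$. Any two consecutive intervals have total greater than one, so there are at most $2\|\beta\|_2^2+1\le J$ intervals. Restrict $\beta$ to one interval and extend it by zero. By Cauchy–Schwarz and Parseval, its Walsh coefficients have $\ell_1$ norm at most its Euclidean norm, which is at most one. It is therefore the mean of a random function $\pm\chi_v$.

Draw such a function on each interval, independently of $S$. Multiply by $\varepsilon_0$ and raise the values on $S$ to $\zeta$. The result is a random decoy with exactly the target marginals. ∎

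**Step 3: the online oracle.** The oracle rounds each label at random to $\{0,1\}$, preserving its mean. So we need only consider binary sequences $s=(z_i,y_i)_{i\le t}$.

Write $\mathrm{lik}_{\xi'}(s)$ for the Bernoulli likelihood under $\xi'$, and $\mathrm{lik}_0(s)$ for its average over $\xi'\sim P_0^{\mathcal Z}$. Set
$$\omega(s)=\sum_i(y_i+\ell),\qquad A(s)=2\lambda+16I\min\{1,\omega(s)/M\}.$$
Let $\varpi$ be the equal mixture of $P_0^{\mathcal Z}$ and the uniform laws on $\Xi_0$ and $\Xi_1$.

The oracle predicts the posterior mean of the label under $\varpi$, which does not depend on $\xi$. It does so until its sequence first becomes *revealing*, meaning that $\mathrm{lik}_\xi(s)>e^{A(s)}\mathrm{lik}_0(s)$. It then restarts once, with prior $\frac12(\varpi+\delta_\xi)$.

We verify its accuracy on a run of length $\tau$. In each of the two phases, the expected sum of KL divergences of the true label law from the prediction equals the expected log-likelihood ratio of the truth against the mixture.

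- If the truth is $\xi$, one step changes $\mathrm{lik}_\xi/\mathrm{lik}_0$ by a factor of at most two. The total is thus at most $\mathbb EA(s)+C$. Moreover $\mathbb E\omega(s)\le3\ell\,\mathbb E\tau$.
- If the truth is a decoy, each phase contributes at most $\log(6|\Xi_0|)$. By comparison with the nearest element of $\Xi_1$, it also contributes at most $\log(6|\Xi_1|)+3\varepsilon_0^2\mathbb E\tau/\ell$.

In both cases the total is at most $CL(\lambda+\min\{I,\varepsilon_0^2\mathbb E\tau/\ell\})$. All means and predictions lie in $[\frac34\ell,\frac54\ell]$, so each divergence is at least $(\hat y_t-h_t)^2/(3\ell)$. Using (6) when $\epsilon\le\varepsilon_0$, we conclude that for every $\epsilon>0$,
$$\mathbb E\sum_t(\hat y_t-h_t)^2\le CL\lambda\,\big(\ell H(\epsilon)+\epsilon^2\,\mathbb E\tau\big). \tag{8}$$

Now fix any size $(T',M',n_0')$ and let $\rho'$ be its rate $\rho_{\rm reg}$. Let $\ell'$ be the point of $[M'/T',M'/n_0']$ nearest to $\ell$. Put $n'=M'/\ell'$ and $\epsilon=\rho'\ell'\sqrt{n'/(KT')}$.

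A run at this size has $\mathbb E\tau\le\min\{T',\frac43M'/\ell\}\le\frac43n'$. The denominator in $\mathrm{Err}_0$ is at least $1\vee(\ell/\ell')$. By (8) and Definition 2.1,
$$\mathrm{Err}_0\le CL\lambda\big(\ell'H(\epsilon)+\epsilon^2n'\big)\le CL\lambda\,\frac{\rho'^2M'^2}{KT'} .$$
So the oracle is strictly $\Lambda\rho'$-accurate.

**Lemma A.4.** If $\xi$ has a mild law $P$, then any fixed sequence $s$ is revealing with probability at most $e^{-\lambda}$.

*Proof.* The ratio $R=\mathrm{lik}_\xi(s)/\mathrm{lik}_0(s)$ factors as $\prod_zR_z(\xi(z))$, with $\mathbb E_{P_0}R_z=1$. By Cauchy–Schwarz,
$$\mathbb E_{P_z}\sqrt{R_z}\le\big(\mathbb E_{P_0}(1+\vartheta_zv)^2\big)^{1/2}\le\exp(\varepsilon_0^2\vartheta_z^2). \tag{9}$$
Hence $\mathbb E_P\sqrt R\le e^{6I}$.

Let $\omega_z$ be the part of $\omega(s)$ that comes from the input $z$. We claim that also
$$\mathbb E_{P_z}\sqrt{R_z}\le\exp(8\omega_z\varepsilon_0^2/\ell^2).$$
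If $\omega_z\ge1$, this follows from (9). If $\omega_z<1$, then $z$ occurs $\omega_z/\ell$ times, always with label zero. Thus $R_z=e^{\psi}/\mathbb E_{P_0}e^\psi$ for a function with $|\psi(v)|\le2\omega_z|v|/\ell\le\frac12$. Since $P_0$ is centered,
$$\mathbb E_{P_z}R_z=1+\vartheta_z\frac{\mathbb E_{P_0}[v(e^{\psi(v)}-1)]}{\mathbb E_{P_0}e^\psi}\le1+\frac{16\omega_z\varepsilon_0^2}{\ell^2}.$$
Jensen's inequality gives the claim.

As $\varepsilon_0^2/\ell^2=I/M$, the two bounds together give $\mathbb E_P\sqrt R\le e^{A(s)/2-\lambda}$. Apply Markov's inequality. ∎

**Step 4: the regret.** Consider an ideal experiment in which ERM always returns its decoy and the online oracle never restarts. Couple it with the real experiment. The two coincide until the first revealing call.

In the ideal experiment, the learner obtains information about $\xi$ only from its own labels. As long as no context has repeated, the posterior has the form $P_z(v)=(1+\vartheta_zv)P_0(v)$. Here $|\vartheta_z|$ equals $1/\ell$ after a label one, $1/(1-\ell)$ after a label zero, and $0$ if $z$ has not been pulled.

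If the learner has made at most $4n$ pulls and seen at most $4M$ ones, then
$$\varepsilon_0^2\sum_z\vartheta_z^2\le4I+8I\ell\le6I,$$
so the posterior is mild. By a Chernoff bound, one of these counts is exceeded with probability at most $e^{-M/2}\le T^{-2}$. A context repeats with probability at most $T^{-2}$.

Apply Lemma A.3 or Lemma A.4 to each call, conditionally on the history before it. The two experiments differ with probability at most $Qe^{-\lambda}+2T^{-2}=3T^{-2}$.

In the ideal experiment, $\xi$ has conditional mean zero at each new context, so $\mathbb EX\le\zeta T^{-2}$. Since $|X|\le\zeta T$, the real experiment satisfies $\mathbb E[X\mid\xi\text{ good}]\le C\zeta/T\le\zeta n/32$. Some good $\xi$ therefore meets the hypothesis of Lemma A.2. ∎

## B PROOF OF RESULTS IN SECTION 4

*Proof of Theorem 4.1.* We may assume $AL\rho(V)\le c$, since otherwise the bound exceeds $V$. By (P1), this implies $V\ge1$.

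A copy of Algorithm 1 run on a fraction $\phi$ faces a relaxation of value $\phi V$. By (P1) and (P3), its inputs satisfy the hypotheses of Theorem 3.1, with $C_1\alpha\le1/16$. The final run also satisfies these hypotheses, because $\psi\ge1/2\ge\phi$. Each run consumes at most its own budget, so the global stopping rule never interrupts a run.

If $W\le2V$, a copy earns at most $\phi W$ surely and at least $\frac7{16}\phi W$ in expectation. It therefore earns at least $\phi W/4$ with probability at least $1/4$. If $W\ge32V$, Lemma 2.1 and Markov's inequality bound the same probability by $1/8$. By Hoeffding's inequality, the test at any such guess errs with probability at most $e^{-k/128}\le T^{-2}$.

There are at most $\log_2T+1$ guesses $W\ge V$, and one of them lies in $[V,2V)$. By (P1) and (P2), together they reserve a fraction at most $CL^2A^2\rho(V)^2\le1/2$. So with probability at least $1-1/T$, the algorithm accepts some $W\in[V,32V)$.

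On this event, Theorem 3.1 and (P2) show that the final run has conditional expected reward at least
$$\psi V-\sqrt2\,C_1A\rho(W)\,\psi W\ \ge\ V-CL^2A^2\rho(V)^2V-CA\rho(V)V .$$
The failure event costs at most $V/T\le V\rho(V)$. Since $AL\rho(V)\le c$, the total loss is at most $CAL\,V\rho(V)$. ∎
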